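# Exact Approximation Thresholds for Routing with Split Ratio Granularity Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well routing can be optimized in polynomial time when each user has at most $K$ paths and its split ratios must be multiples of $1/p$. Assume P ≠ NP and fix any $p\ge1$ and $K\ge2$. The ratio $p/(p+K-1)$ achieved by the rounding of Bi and Tang is optimal for throughput, and their additive guarantee for logarithmic utility cannot be scaled down by any constant factor. For additive throughput error, in networks that may also contain single-path users, we find the best constant per $K$-path user in closed form. It equals theirs except on an explicit set of pairs $(p,K)$, where a compact convex hull relaxation improves it by less than one third. The lower bounds hold in acyclic networks where users may take every path to their destinations.**

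## I. Introduction

A router divides traffic by hashing flows into a finite table, so it can realize only discrete split ratios. Bi and Tang [1] model this by requiring the ratios of every user to be multiples of $1/p$, and they identify two resulting costs. The first is the gap to multipath routing. The second is the further loss from having to compute the routing efficiently. Their algorithms solve a convex relaxation and round each user's rate vector down separately. A user with $K$ paths keeps at least a fraction $p/(p+K-1)$ of its rate. This ignores all capacity released by other users, so one might expect a coordinated algorithm to do much better.

Known hardness results do not settle the matter. The single-path case $p=1$ is NP-hard [2]. Flows made of equal chunks were studied in [3]. Superconstant lower bounds are known for directed congestion minimization [4] and for choosing ECMP link weights [5]. To our knowledge, no earlier lower bound matches the guarantees of [1] as functions of $p$ and $K$.

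We ask two questions. The first is whether a tighter relaxation helps. The convex hull of the allowed rate vectors was set aside in [1] because it can require exponentially many inequalities. In Section III we describe it by a linear program of size polynomial in $p$ and $K$, and we calculate its rounding loss exactly. The loss is smaller than that in [1] for an explicit set of pairs $(p,K)$, all with $K\le p\le K(K-2)$, and is the same otherwise.

The second question is whether any efficient algorithm can go further. In Section IV we prove the following, assuming P ≠ NP.

1) For every fixed $p\ge1$ and $K\ge2$, the throughput ratio $p/(p+K-1)$ is optimal, and the guarantee of [1] for logarithmic utility cannot be multiplied by any constant below one (Theorem 6).
2) The same holds for the additive throughput guarantee of the hull relaxation, even when all capacities are one and each user has either one or $K$ paths (Theorem 8).
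3) In terms of the number of links $L$, the best additive error has order $L/p$ for logarithmic utility. For throughput, with $K\ge3$ and maximum capacity one, it has order $L(K-1)/(p+K-1)$. The implied constants are absolute (Theorem 9).

Several ideas come from earlier work. Kumar et al. [6] turn bad examples for rounding into Unique Games hardness for packing problems over finite alphabets. Closest to our first step, Lemma 4, is the hardness of nearly balanced hypergraph coloring due to Guruswami and Lee [7]; see also [8]. If users are confined to arbitrarily listed paths, their theorem can replace our Lemmas 4 and 5 in the proof of Theorem 6. We give a short direct argument based on long codes [9], which also provides the degree bounds we need. Our removal of short cycles follows the random construction used in [10], and large girth was used to control unintended routes in [11].

## II. Model and Notation

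A network has $L$ directed links with capacity vector $c$, and $N$ users. User $i$ has $K^i$ paths, a $0/1$ link-path incidence matrix $R^i$, and a rate vector $y^i\ge0$. A routing is *admissible* if $\sum_iR^iy^i\le c$. A *split vector* is a nonnegative integer vector $\alpha$ with $\|\alpha\|_1=p$. An admissible routing is *feasible* if every $y^i$ is a nonnegative multiple of a split vector.

The problem is to maximize $\sum_iU(\|y^i\|_1)$ over feasible routings, where $U(s)=s$ (throughput) or $U(s)=\log s$. The optimal value is $\mathrm{opt}_G$, and the *error* of a feasible routing is its shortfall from $\mathrm{opt}_G$. Additive statements about throughput use the normalization $\|c\|_\infty=1$. Convex programs with logarithmic utility are understood to be solved to any desired accuracy.

Let $\mathcal S_K$ be the set of multiples of split vectors that lie in $[0,1]^K$. Algorithm 1 of [1] rounds $x\in[0,1]^K$ to a vector $y\le x$ in $\mathcal S_K$ of maximum throughput. This throughput is

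$$g(x)=p\max_{\alpha}\min_{k:\alpha_k>0}\frac{x_k}{\alpha_k}.$$

We use this formula for all $x\ge0$. The function $g$ is nondecreasing, equals $\|x\|_1$ on $\mathcal S_K$, and satisfies

$$|g(x)-g(x')|\le p\|x-x'\|_\infty. \tag{1}$$

The rounding loss is $\phi(x)=\|x\|_1-g(x)$. Put

$$\Gamma=p+K-1,\qquad \Theta=\lceil p/K\rceil,\qquad \omega=K\Theta-p.$$

We use three facts from [1].

1) We have $g(x)\ge(p/\Gamma)\|x\|_1$. Equality holds when $x$ is a multiple of a positive integer vector with sum $\Gamma$ [1, Theorem 2 and Lemma 3].

2) The convex relaxation of [1] uses $\mathcal T_K=\{x\in[0,1]^K:\|x\|_1\le p/\Theta\}$, which contains $\mathcal S_K$. By [1, Theorem 7] and the discussion after it, the maximum of $\phi$ on $\mathcal T_K$ is

$$\rho^C_K=(K-1)\lambda_C,\qquad \lambda_C=\min\left\{\frac{p}{\Theta\Gamma},\frac1{\lceil\Gamma/K\rceil}\right\}. \tag{2}$$

3) The error guarantees of [1] are maxima of $\sum_ir(\tilde K^i)$ over integers $0\le\tilde K^i\le K^i$ with $\sum_i\tilde K^i\le N+L$. For throughput, $r(k)=\rho_k^C$ with $r(0)=0$, and the guarantee is called $\Delta_C$. For logarithmic utility, $\tilde K^i\ge1$ and $r(k)=\log(1+(k-1)/p)$, and the guarantee is called $\Delta_M$.

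Both choices of $r$ are nondecreasing. So if all $K^i\le K$, then

$$\Delta_C\le\sum_i\rho^C_{K^i},\qquad \Delta_M\le\min\left\{N\log\frac\Gamma p,\ \frac Lp\right\}. \tag{3}$$

The first inequality is an equality when $\sum_iK^i\le N+L$. Since the multipath throughput is at most $L$, the first fact also gives a throughput error of at most $L(K-1)/\Gamma$.

We call a network *plain* if it is acyclic, and the paths of each user are link-disjoint and are the only directed paths from its source to its destination. All our hard networks are plain, so their hardness does not come from a poor choice of candidate paths. We write $[n]=\{1,\dots,n\}$.

## III. Improving the Guarantee with the Convex Hull

Let $\mathcal H_K$ be the convex hull of $\mathcal S_K$, and define

$$\rho_K^H=\max_{x\in\mathcal H_K}\phi(x),\qquad \Delta_H=\sum_{i=1}^N\rho^H_{K^i}.$$

Then $\rho_1^H=0$. Also $\rho_K^H\le\rho_K^C$, because $\mathcal H_K\subseteq\mathcal T_K$. We first show that $\Delta_H$ is achievable and then calculate it.

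### *A. A Compact Description of the Hull*

For $m=\Theta,\dots,p$, let $\mathcal Q_m=\{x\in[0,1]^K:\|x\|_1=p/m\}$.

*Lemma 1:* $\mathcal H_K$ is the convex hull of $\{0\}\cup\mathcal Q_\Theta\cup\dots\cup\mathcal Q_p$. It is a polytope whose vertices are rational points of $\mathcal S_K$.

*Proof:* Let $\lambda\alpha\in\mathcal S_K$, where $\alpha$ is a split vector, and let $m=\max_k\alpha_k$. Then $\Theta\le m\le p$ and $\lambda\le1/m$. So $\lambda\alpha$ lies between $0$ and $\alpha/m\in\mathcal Q_m$.

Conversely, a vertex of $\mathcal Q_m$ has at most one coordinate outside $\{0,1\}$. Its coordinates sum to $p/m$, so all of them are multiples of $1/m$. The vertex therefore equals $\alpha/m$ for a split vector $\alpha$. ∎

*Theorem 2:* For throughput, a feasible routing with error at most $\Delta_H$ can be found in time polynomial in $p$ and the size of the network.

*Proof:* Apply the standard formulation for a union of polytopes [12]. By Lemma 1, $x\in\mathcal H_K$ if and only if there are vectors $x^{(m)}$ and numbers $\theta_m\ge0$ with

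$$x=\sum_mx^{(m)},\quad 0\le x^{(m)}_k\le\theta_m,\quad \sum_kx_k^{(m)}=\frac{p\theta_m}{m},\quad \sum_m\theta_m\le1.$$

Maximizing throughput over admissible routings with $x^i\in\mathcal H_{K^i}$ is thus a linear program of polynomial size. Its value is at least $\mathrm{opt}_G$. Rounding each $x^i$ gives a feasible routing and loses at most $\Delta_H$. ∎

Running this algorithm alongside that of [1] gives error at most $\min\{\Delta_H,\Delta_C\}$.

### *B. Calculating $\rho_K^H$*

*Definition 1:* The pair $(p,K)$ is *exceptional* if $\omega<\Theta$ and $(\omega+1)\Theta<K-1$.

Every exceptional pair has $K\le p\le K(K-2)$. Every multiple $p$ of $K$ in this range gives an exceptional pair.

*Theorem 3:* Let $K\ge2$. If $(p,K)$ is not exceptional, then $\rho_K^H=\rho_K^C$. If it is exceptional, then $\rho_K^H=(K-1)\lambda_H$, where

$$\frac1{\lambda_H}=\frac{(\Theta+1)\Gamma}{p}-\frac{(\omega+1)\Theta}{(\omega+1)\Theta-\omega}, \tag{4}$$

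and $\frac23\rho_K^C<\rho_K^H<\rho_K^C$. In both cases the maximum is attained at a positive rational vector.

*Proof:* Put $b=\omega+1$ and $a=K-b$. Let $\beta$ have its first $a$ entries equal to $\Theta+1$ and its last $b$ entries equal to $\Theta$. Then

$$\|\beta\|_1=a(\Theta+1)+b\Theta=\Gamma, \tag{5}$$

so $\phi(\lambda\beta)=(K-1)\lambda$. For a pair that is not exceptional, it therefore suffices to show that $\lambda_C\beta\in\mathcal H_K$.

Note that $p/(\Theta\Gamma)\le1/(\Theta+1)$ is equivalent to $\omega\ge\Theta$. If $\omega\ge\Theta$ or $\omega=K-1$, then (2) gives $\lambda_C=p/(\Theta\Gamma)$, and $\lambda_C\beta\in\mathcal Q_\Theta$.

From now on assume $\omega<\Theta$ and $\omega\le K-2$. Then $\lambda_C=1/(\Theta+1)$. Also $p>(K-1)\Theta$, so $\mathcal Q_{\Theta+1}$ is defined, and

$$\frac p{\Theta+1}<\frac{\Gamma}{\Theta+1}<\frac p\Theta. \tag{6}$$

Write $[A,B]$ for the vector that spreads $A$ evenly over the first $a$ coordinates and $B$ evenly over the last $b$. Then

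$$\lambda_C\beta=\left[a,\frac{b\Theta}{\Theta+1}\right],\qquad P_1:=\left[a,\,b-\frac\omega\Theta\right]\in\mathcal Q_\Theta.$$

If $b\Theta\ge K-1$, then (5) gives $p/(\Theta+1)\ge a$. Hence $[a,\,p/(\Theta+1)-a]\in\mathcal Q_{\Theta+1}$. By (6), $\lambda_C\beta$ lies between this point and $P_1$. This settles all pairs that are not exceptional.

For an exceptional pair, (5) gives $p/(\Theta+1)<a$. So $P_2:=[p/(\Theta+1),0]$ lies in $\mathcal Q_{\Theta+1}$. We claim that the block sums $A,B$ of every point of $\mathcal H_K$ satisfy

$$A+B\le\frac p{\Theta+1}+\kappa B,\qquad \kappa=\frac{p}{(\Theta+1)(b\Theta-\omega)}. \tag{7}$$

Equality holds at $P_1$ and $P_2$. On $\mathcal Q_\Theta$, the sum $A+B$ is constant and $B$ is smallest at $P_1$, so (7) holds there. At $0$ and on the other slices, $A+B\le p/(\Theta+1)$. Lemma 1 now proves the claim.

The ratio $B/A$ is zero at $P_2$. By (6), it is larger at $P_1$ than at $\beta$. Hence the ray through $\beta$ crosses the interior of the segment $P_1P_2$. Equality in (7) identifies the crossing point as $\lambda_H\beta$, so $\rho_K^H\ge(K-1)\lambda_H$. At this point $A<a$, so $\lambda_H<\lambda_C$.

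For the upper bound, take a nonzero $x\in\mathcal H_K$. Set $\lambda=g(x)/p$ and $\gamma_k=\max\{1,\lceil x_k/\lambda\rceil\}$. If $\sum_k(\gamma_k-1)\ge p$, then a split vector with $\alpha_k\le\gamma_k-1$ would show that $g(x)>p\lambda$. Hence $\|\gamma\|_1\le\Gamma$. Increase $\gamma$ to an integer vector with sum $\Gamma$. We still have $x\le\lambda\gamma$.

Whenever $\gamma_k\ge\gamma_l+2$, move one unit from $\gamma_k$ to $\gamma_l$. This amounts to applying a convex combination of the identity and a transposition. Applying the same map to $x$ preserves $\|x\|_1$, membership in $\mathcal H_K$, and the inequality $x\le\lambda\gamma$. After finitely many steps and a permutation, $\gamma=\beta$. The resulting point has $A+B\le\lambda\Gamma$ and $B\le\lambda b\Theta$. By (7), the loss of the original point is

$$\|x\|_1-p\lambda\le\min\left\{(K-1)\lambda,\ \frac p{\Theta+1}-(p-\kappa b\Theta)\lambda\right\}.$$

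The inequality $p\ge\kappa b\Theta$ is equivalent to $b\Theta^2\ge\omega(\Theta+1)$, which follows from $\omega<\Theta$. So the first term increases with $\lambda$ and the second does not. They agree at $\lambda_H$, which gives $\rho_K^H\le(K-1)\lambda_H$.

Finally, (4) and (6) give $1/\lambda_H<(\Theta+1)^2/\Theta-1\le\frac32(\Theta+1)$. ∎

For $p=K$, the constant falls from $(K-1)/2$ to $K(K-1)/(3K-2)$, so the factor $2/3$ is approached as $K$ grows. Table I gives some values.

**TABLE I. Worst-case rounding loss per user**

| $p$ | $K$ | $\rho_K^C$ | $\rho_K^H$ |
|---|---|---|---|
| 3 | 10 | 2.250 | 2.250 |
| 15 | 10 | 2.813 | 2.813 |
| 3 | 3 | 1.000 | 0.857 |
| 8 | 8 | 3.500 | 2.545 |
| 32 | 16 | 5.000 | 4.404 |

## IV. Lower Bounds for All Efficient Algorithms

We first work with linear constraints that need not come from a network. A *system* consists of users with paths, a *ceiling* in $(0,1]$ on the rate of each path, and constraints

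$$y_{s_1}+\dots+y_{s_d}\le b. \tag{8}$$

Here $s_1,\dots,s_d$ is a list of paths, possibly with repetitions, and $b>0$ is the capacity. A nonnegative rate assignment is admissible if it obeys the ceilings and constraints. Feasibility is then defined as before. The system is *$D$-bounded* if every list has length at most $D$ and every path occurs at most $D$ times in total.

The argument has three steps:

1) Construct systems in which it is hard to beat rounding the average of a given list of allowed rate vectors.
2) Realize any bounded system by a plain network.
3) For additive throughput error, make all capacities one without shrinking the gap.

### *A. Forcing Users toward the Average*

We reduce from Label Cover. An instance is a bipartite graph with sides $V,V'$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

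For every $\gamma>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can be. This holds for graphs that are regular on each side, with degrees and alphabet sizes depending only on $\gamma$ [13]–[15].

Fix rational vectors $z^1,\dots,z^n\in\mathcal S_K$, not necessarily distinct, whose average $\bar z$ is positive in every coordinate. Let $z_k^{\max}$ and $z_k^{\min}$ be their largest and smallest $k$th coordinates, and let $\delta_k=z_k^{\max}-z_k^{\min}$.

*Lemma 4:* For every rational $\eta\in(0,1)$, there is $D$ such that the following cases are NP-hard to distinguish for $D$-bounded systems.

- *Yes:* Some feasible solution uses only the vectors $z^1,\dots,z^n$ and has average rate vector $\bar z$.
- *No:* For every admissible $y$ and every $k$, at most a fraction $\eta$ of the users have $y_k^i>\bar z_k+\eta\delta_k$.

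Every user has $K$ paths, path $k$ has ceiling $z_k^{\max}$, and the capacities belong to a fixed finite set of rationals in $(0,D]$. If $n=2$, then $D$ depends only on $\eta$.

*Proof:* Take a Label Cover instance with $\gamma=\eta^3$. Create a user $(v,f)$ for each $v\in V'$ and each function $f:\Sigma'\to[n]$. We treat each coordinate $k$ separately. If $\delta_k=0$, the ceiling suffices. Otherwise put

$$\zeta(a)=\frac{z_k^a-z_k^{\min}}{\delta_k}\in[0,1],\qquad \xi_{v,f}=\frac{y_k^{v,f}-z_k^{\min}}{\delta_k}.$$

Given $\xi$, let $W_v$ be the set of probability vectors $w$ on $\Sigma'$ such that

$$\xi_{v,f}\le\sum_{\sigma\in\Sigma'}w_\sigma\zeta(f(\sigma))+\frac\eta2\quad\text{for all }f. \tag{9}$$

At each $u\in V$, we require that there be a probability vector $q^u$ on $\Sigma$ whose image $\pi_{uv}q^u$ lies in $W_v$ for every neighbor $v$.

This requirement involves a constant number of the variables $\xi_{v,f}$. Its solution set is the sum of a rational polytope and the nonpositive orthant, and it contains $(\eta/2,\dots,\eta/2)$. It is therefore defined by finitely many inequalities with nonnegative integer coefficients and positive rational right-hand sides. In terms of $y$, these are constraints of the form (8) with the same coefficients. Discard those with $b\ge d$, since the ceilings imply them.

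Up to renaming variables, only finitely many such solution sets occur. So the system is bounded, has capacities in a fixed finite set, and can be built in polynomial time. If $n=2$, then $\zeta$ is $(0,1)$ or $(1,0)$, and the bound depends only on $\eta$.

Suppose a labeling $\ell$ satisfies every edge. Give user $(v,f)$ the vector $z^{f(\ell(v))}$, and let $q^u$ be the point mass at $\ell(u)$. All requirements hold. For uniformly random $f$, the value $f(\ell(v))$ is uniform on $[n]$, so the average rate vector is $\bar z$.

Now suppose no labeling satisfies more than a fraction $\gamma$ of the edges, and let $y$ be admissible. Each $W_v$ is nonempty, compact and convex. Let $w^v$ be its point of minimum Euclidean norm. The optimality condition for $w^v$ gives

$$\langle\pi_{uv}q^u,w^v\rangle\ge\|w^v\|_2^2\quad\text{for every edge }uv.$$

Draw labels independently from the distributions $q^u$ and $w^v$. The left side is the probability that $uv$ is satisfied. By regularity, the average of $\|w^v\|_2^2$ over $v$ is at most $\gamma$.

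Let $\bar\zeta$ be the average of $\zeta$. For uniformly random $f$, the sum in (9) with $w=w^v$ has mean $\bar\zeta$ and variance at most $\|w^v\|_2^2/4$. By Chebyshev's inequality, the fraction of users with $\xi_{v,f}>\bar\zeta+\eta$ is at most $\gamma/\eta^2=\eta$. ∎

### *B. Realizing a System by a Plain Network*

We cannot simply make each constraint a link. A list may repeat a path, and traffic could change paths wherever two of them meet. Taking many copies of each user removes both difficulties.

*Lemma 5:* For integers $D,K$ and $\eta\in(0,1)$, there are constants $h=h(D,\eta)$ and $M=M(D,K,\eta)$ with the following property. Every $D$-bounded system with at most $K$ paths per user can be converted in polynomial time into a plain network with $M$ copies of each user, such that:

1) Every path has at most $h$ links, and every link lies on a path. Each link capacity is a ceiling or a capacity of the system. The links enforce the ceiling of a path on each of its copies.
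2) Giving every copy the rates of an admissible solution of the system yields an admissible routing.
3) For every admissible routing, the system has an admissible solution $\hat y$ such that, for each path $s$, fewer than $\eta M$ copies of $s$ have rate above $\hat y_s$.

*Proof:* Put

$$C=\lceil8D(2/\eta)^D\rceil,\qquad J=D^2C+1,\qquad \chi=KD^2+1.$$

We first construct a template that does not depend on the input. It consists of indexed families $E_1,\dots,E_\chi$ of tuples in $[M]^D$. Its incidence multigraph joins every tuple to each of its $D$ entries in $[M]$. We need three properties.

- (a) In each family, each value occurs at most $C$ times in each position.
- (b) Each family meets every box $Z_1\times\dots\times Z_D$ with all $|Z_r|\ge\eta M$.
- (c) The incidence multigraph has no cycle of length at most $2J$. A double edge counts as a cycle.

Generate each family in $C$ independent rounds. In a round, choose independent uniform permutations $\sigma_1,\dots,\sigma_D$ of $[M]$, and add the tuples $(\sigma_1(t),\dots,\sigma_D(t))$ for $t\in[M]$. This gives (a).

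Fix a family and a box as in (b). In each round, reveal $\sigma_1$ and select $\lceil\eta M/2\rceil$ tuples whose first entry lies in $Z_1$. Reveal their other entries one tuple at a time. At each step, at least $\eta M/2$ elements of each $Z_r$ with $r\ge2$ are unused. So the tuple falls in the box with conditional probability at least $(\eta/2)^{D-1}$.

The number of tuples in the box thus dominates a binomial variable with mean at least $8DM$. By the Chernoff bound, it exceeds $M$ except with probability at most $e^{-DM}$. There are at most $\chi2^{DM}$ choices of family and box. Hence all these counts exceed $M$ with probability tending to one as $M\to\infty$.

A cycle of length $2\ell$ is specified by $\ell$ tuples with two positions in each, and it requires $\ell$ disjoint pairs of entries to coincide. The expected number of such cycles is at most $(\chi CMD^2)^\ell(M-2\ell)^{-\ell}$, which stays bounded as $M\to\infty$. So, with probability tending to one, there are fewer than $M$ cycles of length at most $2J$. Deleting one tuple from each gives (a)–(c). Fix such a template.

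*Construction.* Greedily color the constraints with $\chi$ colors so that constraints involving a common user have different colors. Consider a constraint $j$ of the form (8) with color $\kappa$. For each $e\in E_\kappa$, create a *shared link* $(j,e)$ with capacity $b$ and two new end nodes. For $r=1,\dots,d$, assign copy $e_r$ of path $s_r$ to this link.

Let $G$ be the incidence multigraph between user copies and shared links, with one edge per assignment. Map copy $m$ of any user to $m$, and map $(j,e)$ to $e$. This sends $G$ to the template, with edges mapped according to their positions. The map is injective on the edges at a shared link. It is also injective on the edges at a user copy, since that user occurs in at most one constraint of each color. A cycle of $G$ therefore maps to a closed walk that never immediately reverses an edge. Such a walk contains a cycle, so $G$ also satisfies (c). In particular, no user copy is assigned twice to one link.

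By (a), each path copy is assigned to at most $DC$ shared links. We can thus greedily give the shared links ranks in $[J]$ so that links on a common path copy have different ranks. Give each user copy its own source and destination. Route each of its paths through the assigned links in increasing rank, using private *connector* links whose capacity is the ceiling of the path. The network is acyclic, and the paths of a user copy are link-disjoint. Statements 1 and 2 hold with $h=2DC+1$.

*No other paths exist.* Take a directed path from the source of a user copy $a$ to its destination. It visits distinct shared links $l_1,\dots,l_t$ with $t\le J$. Let $a_0=a,a_1,\dots,a_t=a$ be the owners of its successive connectors. Then $a_0,l_1,a_1,\dots,l_t,a_t$ is a closed walk in $G$.

If $a_{r-1}\ne a_r$, the rest of this walk joins these two vertices while avoiding $l_r$. That gives a cycle of length at most $2J$, which is impossible. So all the connectors belong to $a$. Only one path of $a$ uses any given shared link, so the directed path is one of the intended paths.

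*Statement 3.* Let $\hat y_s$ be the $\lceil\eta M\rceil$th largest rate among the copies of $s$. It obeys the ceiling, and fewer than $\eta M$ copies exceed it. The set $Z_s$ of copies with rate at least $\hat y_s$ has size at least $\eta M$. For a constraint (8), property (b) provides one of its links $(j,e)$ with $e_r\in Z_{s_r}$ for all $r\le d$. The capacity of this link gives $\sum_r\hat y_{s_r}\le b$. ∎

Applying Lemmas 4 and 5 with the same $\eta$ preserves the Yes case. In the No case, every admissible routing of the network satisfies

$$\#\{i:y_k^i>\bar z_k+\eta\delta_k\}\le2\eta N\quad\text{for every }k. \tag{10}$$

### *C. Throughput Ratio and Logarithmic Utility*

*Theorem 6:* Fix $p\ge1$, $K\ge2$ and $\varepsilon\in(0,1)$. For plain networks with $K$ paths per user, it is NP-hard to distinguish the following cases.

- *Yes:* All users can simultaneously send at rate one, each on a single path.
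- *No:* Every feasible routing has average rate at most $p/(p+K-1)+\varepsilon$.

Hence, unless P = NP, no polynomial-time algorithm guarantees throughput $(p/\Gamma+\varepsilon)\,\mathrm{opt}_G$, and none guarantees error $(1-\varepsilon)\Delta_M$ for logarithmic utility.

*Proof:* Take a list of $n=\Gamma$ vectors, consisting of $p$ copies of the first unit vector and one copy of each other unit vector. Then $\bar z=(p,1,\dots,1)/\Gamma$ and $\delta_k=1$. Apply Lemmas 4 and 5. The Yes case is immediate.

In the No case, (10) shows that all but $2K\eta N$ users satisfy $y_k^i\le\bar z_k+\eta$ for every $k$. If such a user sends only on its first path, its rate is at most $p/\Gamma+\eta$. Otherwise some other path carries at least a fraction $1/p$ of its traffic, so its rate is at most $p(1/\Gamma+\eta)$. Each remaining user has rate at most $K$. The average rate is therefore at most $p/\Gamma+(p+2K^2)\eta$. Taking $\eta$ small proves the first statement and the throughput bound.

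For logarithmic utility, $\mathrm{opt}_G\ge0$ in the Yes case. In the No case, concavity gives

$$\mathrm{opt}_G\le N\log\left(\frac p\Gamma+(p+2K^2)\eta\right).$$

For small $\eta$, this is below $-(1-\varepsilon)N\log(\Gamma/p)$. By (3), an algorithm with error $(1-\varepsilon)\Delta_M$ would distinguish the two cases. ∎

The No case uses only that positive split ratios are at least $1/p$. It therefore also covers the variant in [16], where the denominator may be any integer up to $p$.

### *D. Additive Error for Linear Utility*

The capacities in Lemma 4 can be large, and normalizing them would destroy most of the additive gap. We instead simulate each large capacity by unit capacities and single-path users. These users contribute nothing to $\Delta_H$.

*Lemma 7:* Fix $p,K,D$ and a finite set of positive rationals. Consider a $D$-bounded system with $N_0$ users, at most $K$ paths per user, and ceilings and capacities in that set. In polynomial time, it can be converted into an $O(1)$-bounded system in which all ceilings and capacities are one. The new system has the original users and $O(N_0)$ additional single-path users. Its maximum feasible throughput exceeds the original maximum by exactly a known number $F$.

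*Proof:* Write the ceilings as constraints, and then reset all ceilings to one. Multiply each constraint by a bounded integer, repeating its list, to make its capacity an integer.

Now consider a constraint $y_{s_1}+\dots+y_{s_d}\le b$. Its *gadget* has new single-path users with rates $\mu_r$ and $\tau_{rl}$, for $r\in[d]$ and $l\in[b]$. Its constraints, for all $r$ and $l$, are

$$y_{s_r}+\mu_r\le1,\qquad \mu_r+\sum_{l'=1}^b\tau_{rl'}\le1,\qquad \sum_{r'=1}^d\tau_{r'l}\le1.$$

Let $\nu=\max\{0,\sum_ry_{s_r}-b\}$ be the violation of the original constraint. The second family bounds the throughput of the new users by $d$. The first and third families bound it by $d-\sum_ry_{s_r}+b$. So it is at most $d-\nu$. If $\nu=0$, the value $d$ is attained by $\mu_r=1-y_{s_r}$ and $\tau_{rl}=y_{s_r}/b$.

Replace each constraint $j$, of length $d_j$, by $pd_j$ separate gadgets. Put $F=\sum_jpd_j^2$. The size bounds are immediate, and every feasible solution of the original system extends to one with additional throughput $F$.

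Conversely, take a feasible solution of the new system, with violations $\nu_j$. The new users have total throughput at most $F-p\sum_jd_j\nu_j$. For each original user $i$, let $\nu^i$ be the sum of $\nu_j$ over the constraints involving $i$. Decrease every coordinate of $y^i$ by $\nu^i$, stopping at zero.

Each original constraint $j$ now holds, because either all its rates are zero or one of them has fallen by at least $\nu_j$. Round every user down. By (1), the decrease and the rounding together lose at most $p\sum_i\nu^i\le p\sum_jd_j\nu_j$. Hence the new optimum is at most the original optimum plus $F$. ∎

*Theorem 8:* Fix $p\ge1$, $K\ge2$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm guarantees throughput error $(1-\varepsilon)\Delta_H$. This holds even on plain networks with unit capacities in which every user has one or $K$ paths. If $(p,K)$ is not exceptional, the same is true of $(1-\varepsilon)\Delta_C$.

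*Proof:* By Theorem 3, some positive rational $\bar z\in\mathcal H_K$ has $\phi(\bar z)=\rho_K^H>0$. By Lemma 1, it is a rational convex combination of rational points of $\mathcal S_K$. Clearing denominators makes it the average of a finite list.

Apply Lemma 4 to this list, and let $N_0$ be the number of users. In the Yes case, the optimal throughput is at least $N_0\|\bar z\|_1$. In the No case, all but $K\eta N_0$ users have $y^i_k\le\bar z_k+\eta$ for every $k$. By (1), the optimum is then at most $N_0(g(\bar z)+p\eta+K^2\eta)$.

Apply Lemma 7, and let $N_1=O(N_0)$ be the new number of users. Then apply Lemma 5 with a constant $\eta'$ satisfying $\eta'N_1\le\eta N_0$. The resulting network has unit capacities and $\Delta_H=MN_0\rho_K^H$. In the Yes case,

$$\mathrm{opt}_G\ge M(F+N_0\|\bar z\|_1).$$

In the No case, take a feasible routing and the solution $\hat y$ given by Lemma 5. All but $K\eta'M$ copies of user $i$ have a rate vector at most $\hat y^i$, and hence throughput at most $g(\hat y^i)$. The other copies have throughput at most $K$. Rounding $\hat y$ shows that $\sum_ig(\hat y^i)$ is at most the optimum of the system. Therefore

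$$\mathrm{opt}_G\le M\bigl(F+N_0(g(\bar z)+p\eta+2K^2\eta)\bigr).$$

The two bounds differ by $MN_0(\rho_K^H-(p+2K^2)\eta)$, which exceeds $(1-\varepsilon)\Delta_H$ for small $\eta$. If $(p,K)$ is not exceptional, then (3) and Theorem 3 give $\Delta_C\le\Delta_H$ on these networks. ∎

### *E. Dependence on the Number of Links*

In the networks above, $L/N$ may grow quickly with $p$ and $K$. Lists of two vectors avoid this, at the price of a constant factor in the gap.

*Theorem 9:* There is an absolute constant $c_0>0$ such that, unless P = NP, the following hold on plain networks for every fixed $p\ge1$.

1) For logarithmic utility and two paths per user, no polynomial-time algorithm guarantees error $c_0L/p$.
2) For throughput, $\|c\|_\infty=1$ and at most $K$ paths per user, where $K\ge3$ is fixed, none guarantees error $c_0L(K-1)/\Gamma$.

*Proof:* Apply Lemmas 4 and 5 with $n=2$ and $\eta=1/8$. All path lengths and capacities are then bounded by an absolute constant $h$.

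For the first statement, take $z^1=(1,0)$ and $z^2=(1-1/p,1/p)$. In the Yes case, $\mathrm{opt}_G\ge0$. The ceilings limit every user to rate $g(1,1/p)=1$. In the No case, (10) shows that at least half the users have $y^i_1\le1-3/(8p)$ and $y^i_2\le5/(8p)$. Their rates are at most

$$\max\{1-3/(8p),\,5/8\}=1-3/(8p).$$

So $\mathrm{opt}_G\le-3N/(16p)$. Since $L\le2hN$, the statement follows.

For the second statement, let $r=\min\{p,\lfloor(K+1)/4\rfloor\}$. Write $p=r(2m-1)+s$ with integers $m\ge1$ and $0\le s<2r$. Then $m\le p/r$. Give each user $2r+s\le K$ paths. Take $z^1=\alpha^1/m$ and $z^2=\alpha^2/m$, where

$$\alpha^1=(\underbrace{m,\dots,m}_{r},\underbrace{m-1,\dots,m-1}_{r},\underbrace{1,\dots,1}_{s})$$

and $\alpha^2$ exchanges the first two blocks. In the Yes case, the throughput is at least $Np/m$.

Let $\lambda\alpha$ be the rate vector of a user in a feasible routing. If $\lambda>1/m$, the ceilings force $\|\alpha\|_1\le2r(m-1)<p$. So every user has rate at most $p/m$.

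Put $\tau=1-3/(8m)$. In the No case, (10) shows that the average number of coordinates $k\le2r$ with $y_k^i>\tau$ is at most $r/2$. Hence at least half the users have at most $r-1$ such coordinates. Suppose one of these users has $\lambda>\tau/m$. Since $m/\tau<m+1$ and $1/\tau<2$, the ceilings give $\alpha_k\le m$ for $k\le2r$ and $\alpha_k\le1$ for $k>2r$. Moreover, $\alpha_k\le m-1$ wherever $y^i_k\le\tau$. This gives the contradiction

$$\|\alpha\|_1\le2r(m-1)+(r-1)+s=p-1.$$

So these users have rate at most $p\tau/m$. The gap between the two cases is at least $3Np/(16m^2)\ge3Nr^2/(16p)$.

We have $L\le4rhN$, and normalizing the capacities divides the gap by at most $h$. The normalized gap is therefore at least $3Lr/(64h^2p)$. Finally, either $r=p$ or $K-1\le5r$. In both cases $r/p\ge(K-1)/(5\Gamma)$. ∎

Both bounds match the upper bounds in Section II up to absolute constants.

## V. Conclusion

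Unless P = NP, rounding each user separately gives the best worst-case guarantees in terms of $p$ and the numbers of paths. The multipath relaxation already suffices for the throughput ratio and for logarithmic utility. For additive throughput error, with single-path users allowed, the convex hull is the right relaxation. It improves the constant of [1] exactly on the exceptional pairs, and always by less than one third.

We have determined the best error per link only up to an absolute constant. Our sharp lower bounds also use paths whose length grows as $\varepsilon$ decreases, so they leave room for better algorithms in shallow topologies such as leaf-spine networks.
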